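# Limits of Multiple Robustness for Transported Principal Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that transport a complier effect from a trial to a target population depend on working models for several nuisance functions. Under principal ignorability, the estimator of Clark et al. (2024) is consistent under any of three combinations of correct models. We determine how far this protection can be extended when both the estimator and the nuisance parametrization may be chosen freely. Our main setting has bounded outcomes, strict positivity, two-sided noncompliance and an unknown treatment probability. Suppose $k$ continuous real-valued features of the conditional law of the data are correctly modeled as functions of one binary covariate. A second, continuous covariate moves the nuisance functions by an amount of order $r$, with no smoothness. With the best choice of features, the minimax error has order $n^{-1/2}+r^2$ for $k\le2$, $n^{-1/2}+r^3$ for $k=3$, and $n^{-1/2}$ for $k\ge4$. An explicit example attains the cubic rate, and the lower bounds use Gromov's waist inequality. For unrestricted $r$, exactly eighteen minimal conditions permit uniform consistency. This number falls to nine when the treatment probability is a known constant, and to three when noncompliance is also one-sided.

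**Keywords:** causal inference, generalizability, minimax lower bounds, multiple robustness, principal stratification

## 1 Introduction

A health system considering a new intervention may want to know its effect among those local patients who would engage with it. The Health Care Hotspotting trial illustrates the need. Its overall result was null (Finkelstein et al., 2020), but a later analysis reported benefits among likely engagers (Yang et al., 2023). Carrying such a finding to a new population requires adjusting both for who enters the trial and for who adheres.

Clark et al. (2024) do this by extending the principal ignorability methods of Ding and Lu (2017) and Jiang et al. (2022). Their estimator is built from the efficient influence function (EIF) and uses three groups of models: treatment and participation probabilities, principal scores, and outcome regressions. Their Theorem 5 shows that any two correct groups give consistency. Each of these three conditions requires four scalar regressions to be right.

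One might hope that modeling different quantities would lower this burden. The weighting formula for the effect involves only two weight functions, and Clark et al. suggest balancing weights as a possible way around nuisance estimation. In this paper we ask how many quantities must be modeled correctly, and which ones, when every parametrization is allowed.

We study working models that are saturated in one binary covariate and omit a second, continuous covariate. We assume bounded outcomes and strict positivity, but no smoothness in the omitted covariate. With two-sided noncompliance and an unknown treatment probability, there are three findings.

1. Correct models for one or two continuous features never improve the order of the worst-case bias.
2. Three continuous features cannot remove the bias, but a suitable three reduce it from second to third order.
3. Four features can remove it. There are exactly eighteen minimal conditions under which this happens, including the three already known.

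The closest earlier work relates robustness to convexity. Robins and Rotnitzky (2001) and Ying (2024) give conditions under which a given parametrization admits a doubly robust estimating function. Additional robustness conditions have been found for longitudinal effects (Rotnitzky et al., 2017), mediation (Qi and Zhang, 2026) and conditional principal effects (Zhang et al., 2026). Structure-agnostic lower bounds (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024) show that product remainders are optimal for certain functionals, given errors in specified nuisance functions. These results concern particular choices of nuisance functions. Our lower bounds hold over all such choices, and to our knowledge neither the trade-off nor the complete list has appeared before. We use the randomization argument of Robins and Ritov (1997), which turns the problem into one about collapsing a table over a covariate (Whittemore, 1978).

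Section 2 defines the problem and Section 3 states the main results. Section 4 treats estimation with general covariates. Section 5 gives a numerical example, Section 6 covers known randomization probabilities, and Section 7 concludes. All proofs are in the Supplementary Material.

## 2 Defining Robustness for Transported Effects

### 2.1 Intuition

Suppose a covariate affects the data so irregularly that no sample of the available size reveals the pattern. The data then look as though that covariate had been averaged out. The effect can be recovered only if this averaging leaves it unchanged. A correct working model helps by restricting which conditional laws are averaged together.

### 2.2 Estimand and Nuisance Functions

We observe $n$ independent copies of $(X,Z)$, where $Z=(R,RA,RC,RY)$. Here $X$ denotes covariates, $R$ trial membership, $A$ assignment, $C$ treatment receipt, and $Y\in[0,1]$ the outcome. Let
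$$V=\big(1-R,\ RA,\ R(1-A),\ RAC,\ R(1-A)(1-C),\ RACY,\ R(1-A)(1-C)Y\big).$$
For a law $\kappa$ of $Z$, write $v(\kappa)=E_\kappa V=(q,f_1,f_0,c_1,c_0,y_1,y_0)$. Since $q+f_1+f_0=1$, this vector has six free coordinates. Let $\kappa_x$ be the law of $Z$ given $X=x$, and put $v(x)=v(\kappa_x)$.

The usual nuisance functions are functions of $v$:
$$\rho=1-q,\qquad \pi=\frac{f_1}{f_1+f_0},\qquad p_1=\frac{c_1}{f_1},\qquad p_0=1-\frac{c_0}{f_0},\qquad \mu_a=\frac{y_a}{c_a}.$$
Our $\mu_1,\mu_0$ are the $\mu_{11},\mu_{00}$ of Clark et al. Put $e=p_1-p_0$, $\tau=\mu_1-\mu_0$, $D=qe$ and $N=D\tau$. Under their Assumptions 1–6, the average effect among compliers in the target population is
$$\psi=\frac{E\,N(v(X))}{E\,D(v(X))}.$$
We also use
$$h_a=\frac q{f_a},\qquad \omega_a=\frac D{c_a},\qquad \gamma=\frac{c_1}{c_1+c_0}.$$
The odds $h_a$ compare the target population with arm $a$. The $\omega_a$ are the two weights in Theorem 2 of Clark et al., and $\gamma$ is the subset propensity score of Zhang et al. (2026).

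Let $\Pi_\delta$ be the polytope defined by $q+f_1+f_0=1$, $0\le y_a\le c_a$, and
$$\min(q,\ c_1,\ f_1-c_1,\ c_0,\ f_0-c_0)\ge\delta.$$
Set $\Omega_\delta=\{v\in\Pi_\delta:D\ge\delta\}$ and $\Omega=\bigcup_{\delta>0}\Omega_\delta$.

**Assumption 1 (Positivity).** $v(x)\in\Omega_\delta$ for all $x$, where $0<\delta\le1/20$.

Every such observed law is compatible with the causal assumptions. Given $X$, draw an always-taker, complier or never-taker with probabilities $p_0$, $e$ and $1-p_1$, independently of $(R,A)$. Then draw $Y(a)$ from the observed law of $Y$ given $X$, $R=1$, $A=a$ and $C=C(a)$. Our lower bounds therefore do not come from a failure of identification.

### 2.3 Features and Working Models

A *feature* is any function $\theta(\kappa)$, defined on the laws with $v(\kappa)\in\Omega$. Probabilities, weights, contrasts and vectors of these are all features. Continuity of a feature refers to total variation distance.

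Let $X=(B,W)$ be uniform on $\{0,1\}\times[0,1]$, and let $|\cdot|$ denote Euclidean norm.

**Assumption 2 (Correct Working Model).** $\theta(\kappa_{b,w})$ does not depend on $w$.

**Assumption 3 (Size of the Remaining Misspecification).** $|v(b,w)-v(b,w')|\le r$ for all $b,w,w'$.

In Assumption 2 the values of $\theta$ in the two groups are unknown. Taking $r=\infty$ leaves everything except $\theta$ unrestricted. Define
$$\mathcal R_n(\theta,\delta,r)=\inf_{\hat\psi}\sup_P E_P|\hat\psi-\psi(P)|,$$
where $P$ ranges over the laws satisfying Assumptions 1–3. A lower bound on this risk also applies to any richer working model that contains all functions of $B$.

Following Robins and Ritov (1997), we judge robustness by this uniform risk. Consistency at each fixed law would not distinguish among features, since universally consistent regression achieves it with no working model.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\delta$, unless stated otherwise.

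## 3 Limits of Robustness

### 3.1 The Number of Correct Models

**Theorem 1 (Trade-Off Between Modeling and Bias).** *For all $n\ge1$ and $0<r\le1$,*
$$\inf_\theta\ \mathcal R_n(\theta,\delta,r)\ \asymp\ n^{-1/2}+\begin{cases}r^2,&k\le2,\\ r^3,&k=3,\\ 0,&k\ge4,\end{cases}$$
*where the infimum is over all continuous features with values in $\mathbb R^k$. For $k=3$ the rate is attained by*
$$\theta^*=(\omega_1,\omega_0,\xi),\qquad \xi=\frac{\sqrt{p_1}+\sqrt{p_1-p_0}}{1+\sqrt{1-p_0}}.$$

Thus correct models for the two weights give the same order of error as no correct model. Adding a correct model for the single function $\xi$ gains a full order. The lower bound is uniform over features, so it also covers features chosen to suit $n$ and $r$. Continuity is needed because a discontinuous map can encode six numbers in one.

The theorem also rules out a doubly robust reparametrization. If six continuous coordinates are split into two blocks, one block has at most three coordinates. A correct model for that block alone cannot give uniform consistency.

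### 3.2 The Complete List of Robustness Conditions

Consider five pairs that concern the share of compliers, and five that concern their outcomes.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $S_i$ | $(h_1,h_0)$ | $(h_1,p_0)$ | $(h_0,p_1)$ | $(\pi,e)$ | $(p_1,p_0)$ |
| $T_i$ | $(\omega_1,\omega_0)$ | $(\omega_1,\mu_0)$ | $(\omega_0,\mu_1)$ | $(\gamma,\tau)$ | $(\mu_1,\mu_0)$ |

Write $\theta_{ij}=(S_i,T_j)$. Call two features equivalent if they have the same level sets.

**Theorem 2 (Classification of Robustness Conditions).** *For any feature $\theta$, continuous or not, the following statements are equivalent.*

1. *$\mathcal R_n(\theta,\delta,\infty)\to0$ for every $\delta\in(0,1/20]$.*
2. *$\mathcal R_n(\theta,\delta,\infty)\lesssim n^{-1/2}$ for every $\delta\in(0,1/20]$.*
3. *On each level set of $\theta$, at least one $\theta_{ij}$ is constant.*

*If they fail, then $\inf_n\mathcal R_n(\theta,\delta,\infty)>0$ for some $\delta$. The twenty-five features $\theta_{ij}$ form exactly eighteen equivalence classes, listed in Table 1, and none of the eighteen determines another.*

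**Table 1.** The eighteen conditions. A dagger marks the three in Theorem 5 of Clark et al. (2024).

| Pair | Outcome features | Combined with any one of |
|---|---|---|
| $T_1$ | none | $(\pi,\rho,p_1,p_0)^\dagger$ |
| $T_2$ | $\mu_0$ | $(\pi,\rho,\frac{p_0}{p_1})$; $(h_1,p_1,p_0)$; $(h_0,p_1,\omega_1)$; $(\pi,e,\omega_1)$ |
| $T_3$ | $\mu_1$ | $(\pi,\rho,\frac{1-p_1}{1-p_0})$; $(h_0,p_1,p_0)$; $(h_1,p_0,\omega_0)$; $(\pi,e,\omega_0)$ |
| $T_4$ | $\tau$ | $(\pi,\rho,\gamma)$; $(h_1,p_0,\gamma)$; $(h_0,p_1,\gamma)$; $(\pi,p_1,p_0)$ |
| $T_5$ | $\mu_1,\mu_0$ | $(\pi,\rho)^\dagger$; $(h_1,p_0)$; $(h_0,p_1)$; $(\pi,e)$; $(p_1,p_0)^\dagger$ |

The individual pairs resemble familiar devices for a treatment contrast. Four use a weight or a regression in each arm. The remaining one models the contrast together with a propensity score, as in g-estimation (Robins, 1994). The theorem shows that composing these devices exhausts the possibilities.

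## 4 Estimation with General Covariates

In this section $X$ has an arbitrary distribution, and we drop Assumptions 2 and 3.

### 4.1 EIF-Based Estimation

Put $s_1=p_1$ and $s_0=1-p_0$, so that $s_a=c_a/f_a$, $e=s_1+s_0-1$ and $\omega_a=h_ae/s_a$. Hats denote evaluation at a fitted vector $\hat v$. Define the linear functions
$$L^D_{\hat v}(v)=\hat e\,q+\sum_{a=0}^1\hat h_a(c_a-\hat s_af_a),$$
$$L^N_{\hat v}(v)=\hat\tau L^D_{\hat v}(v)+\hat\omega_1(y_1-\hat\mu_1c_1)-\hat\omega_0(y_0-\hat\mu_0c_0).$$
With $\mathbb P_n$ the sample average, the estimator of Clark et al. is
$$\hat\psi_{\rm EIF}=\mathbb P_nL^N_{\hat v(X)}(V)\big/\mathbb P_nL^D_{\hat v(X)}(V).$$

**Theorem 3 (Sharper Remainder for the EIF-Based Estimator).** *Suppose Assumption 1 holds, and $\hat v(\cdot)$ is fitted on an independent sample and takes values in $\Omega_\delta$. With $p=(p_1,p_0)$, let*
$$\mathcal B_n=\int\min\Big\{|\hat v-v|\min_{i,j}|\hat\theta_{ij}-\theta_{ij}|,\ \ |\hat v-v|\,|\hat\theta^*-\theta^*|+|\hat p-p|^3\Big\}\,dP_X.$$
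*If $\mathcal B_n=o_p(1)$, then $\hat\psi_{\rm EIF}-\psi=O_p(n^{-1/2}+\mathcal B_n)$. If $\mathcal B_n=o_p(n^{-1/2})$ and $\int|\hat v-v|^2dP_X=o_p(1)$, then $\hat\psi_{\rm EIF}$ is asymptotically linear with the efficient influence function.*

Keeping only the three daggered conditions and applying the Cauchy–Schwarz inequality recovers the remainder in Theorem 6 of Clark et al., up to a constant. The minimum in $\mathcal B_n$ is inside the integral, so different conditions may hold at different covariate values.

One consequence is easy to implement. In place of $\pi$ and $\rho$, fit $h_1$ and $h_0$ by two separate logistic regressions, each comparing the target sample with one arm. Seven of the conditions in Table 1 then involve only the six fitted functions $h_a,p_a,\mu_a$.

### 4.2 Combining Separately Specified Models

Separately fitted models for all eighteen conditions need not agree with any single $\hat v(x)$. They can nevertheless be used together.

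**Theorem 4 (Simultaneous Robustness).** *Let $X$ be Euclidean. For each $(i,j)$, let $G_{ij}(x,\beta)$ be a model for $\theta_{ij}(v(x))$ with finite-dimensional $\beta$. Suppose each model is built from finitely many arithmetic operations, exponentials, logarithms and comparisons. There are an estimator $\hat\psi$ and a constant $K$, depending only on these models and $\delta$, such that*
$$P\Big(|\hat\psi-\psi|>K\sqrt{\log(2/\alpha)/n}\Big)\le\alpha$$
*for all $n$, all $\alpha\in(0,1)$, and all $P$ satisfying Assumption 1 for which at least one of the models is correct.*

This covers regressions with identity, log or logit links. It is an existence result, and we make no claim about computational cost.

## 5 A Numerical Example

Correct models for both weights *and* both outcome regressions are not enough, even with $\pi=1/2$ known. Consider three conditional laws, each with $\pi=1/2$ and $p_0=1-p_1$.

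| Law | $q$ | $p_1$ | $D$ | $\omega_1=\omega_0$ |
|---|---|---|---|---|
| I | $2/3$ | $5/9$ | $4/54$ | $4/5$ |
| II | $1/3$ | $5/6$ | $12/54$ | $4/5$ |
| Equal mixture of I and II | $1/2$ | $20/27$ | $13/54$ | $13/10$ |

In group $B=1$, use law II with $(\mu_1,\mu_0)=(0,1)$. In group $B=0$, take $(\mu_1,\mu_0)=(1,0)$ and compare two scenarios.

* The mixture holds at every $w$. Then $\psi=(13-12)/(13+12)=1/25$.
* Laws I and II are assigned at random to many short intervals of $w$. Then $\psi$ approaches $(8-12)/(8+12)=-1/5$.

In both scenarios $\omega_1,\omega_0,\mu_1,\mu_0$ depend only on $B$, and Assumption 1 holds with $\delta=1/20$. The effects have opposite signs, yet the scenarios become indistinguishable as the intervals shrink. By Lemma 6, every estimator has worst-case expected error at least $3/25$ at every sample size. Known weights would solve the problem, but here the parameter of the correct weight model cannot be learned.

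## 6 Trials with a Known Randomization Probability

Suppose now that $\pi$ equals a known constant $\pi_0$, and restrict $\Pi_\delta$, $\Omega_\delta$ and the domain of features accordingly. We also consider one-sided noncompliance, as in the hotspotting trial. In that case the constraint $f_0-c_0\ge\delta$ is replaced by $f_0=c_0$, which means $p_0=0$.

**Theorem 5 (Known Randomization).** *Let $\delta\le\min(\pi_0,1-\pi_0)/10$, and allow constants to depend on $\pi_0$.*

1. *With two-sided noncompliance, the rate in Theorem 1 becomes $n^{-1/2}+r^2$ for $k\le2$ and $n^{-1/2}$ for $k\ge3$. The equivalence in Theorem 2 holds with nine conditions: $(\rho,p_1,p_0)$, and $(\rho,T_j)$ and $(e,T_j)$ for $j=2,\dots,5$.*
2. *With one-sided noncompliance, the rate becomes $n^{-1/2}+r^2$ for $k\le1$ and $n^{-1/2}$ for $k\ge2$. The equivalence holds with three conditions: $(\rho,p_1)$, $(\rho,\mu_0)$ and $(p_1,\tau)$.*

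*In each case no listed condition determines another.*

The cubic regime therefore appears in neither design. Among the three settings studied, it occurs only when the treatment probability is unknown.

## 7 Discussion

The robustness result of Clark et al. (2024) is optimal in one respect. In their general setting, no continuous reparametrization brings the number of correct regressions below four. It can be improved in two others: there are eighteen usable conditions, and three correct regressions can reduce the bias to third order.

Our lower bounds assume no smoothness in the omitted covariate. With smoothness, higher-order methods (Robins et al., 2008) can reduce bias by other means. We have also treated only restrictions on the conditional law at each covariate value, and not restrictions on averages over covariates. Useful next steps would be a practical algorithm for Theorem 4 and a way to fit flexible models for $\theta^*$.

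---

# Supplementary Material

## S.1 Organization of the Proofs

1. Section S.2 finds the sets on which $N$ and $D$ are both affine, and verifies the cubic example.
2. Section S.3 relates these properties to risk and proves Theorem 2.
3. Section S.4 proves Theorem 1.
4. Section S.5 proves Theorems 3 and 4, and Section S.6 proves Theorem 5.

Throughout, $F$ stands for $N$ or $D$. On the convex set $\Pi_\delta$, both are bounded by one in absolute value and have bounded derivatives of each order. For a probability measure $\nu$ on $\Pi_\delta$ with mean $\bar v$, define the *mixing gaps*
$$J_F(\nu)=\int F\,d\nu-F(\bar v),\qquad J(\nu)=|J_N(\nu)|+|J_D(\nu)|.$$
Given finitely many points $v_i$, let $\nu_\lambda$ put mass $\lambda_i$ on $v_i$.

Let $v^\circ$ be the point with $q=\pi=e=\mu_1=\mu_0=1/2$ and $p_0=1/4$. It lies in the relative interior of $\Omega_{1/20}$. For $v\in\Omega$, let $\kappa^v$ be the law with moment vector $v$ under which $Y$ is binary and $Y=0$ whenever $A\ne C$. The map $v\mapsto\kappa^v$ is continuous.

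## S.2 Algebra of the Estimand

**Lemma 1 (Remainders).** *For $v,\hat v\in\Pi_\delta$, put*
$$Q_1=(\hat h_1f_1-q)(p_1-\hat p_1)-(\hat h_0f_0-q)(p_0-\hat p_0),$$
$$Q_2=(\hat\omega_1c_1-D)(\mu_1-\hat\mu_1)-(\hat\omega_0c_0-D)(\mu_0-\hat\mu_0).$$
*Then*
$$L^D_{\hat v}(v)-D(v)=Q_1,\qquad L^N_{\hat v}(v)-N(v)=\hat\tau Q_1+Q_2,\tag{S1}$$
*and, for all $i$ and $j$,*
$$|Q_1|\lesssim|\hat v-v|\,|\hat S_i-S_i|,\qquad |Q_2|\lesssim|\hat v-v|\,|\hat T_j-T_j|.\tag{S2}$$
*Each level set of $\theta_{ij}$ in $\Pi_\delta$ is the intersection of $\Pi_\delta$ with an affine subspace, and $N$ and $D$ are affine on it.*

*Proof.* Substituting $c_a=s_af_a$ and $y_a=\mu_ac_a$ gives (S1). In particular, $L^F_{\hat v}$ is the tangent approximation to $F$ at $\hat v$.

We have $\hat h_af_a-q=f_a(\hat h_a-h_a)$ and $\hat\omega_ac_a-D=c_a(\hat\omega_a-\omega_a)$. These give (S2) for the indices $1,2,3,5$. For index 4, write
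$$Q_1=(\hat h_1f_1-q)(e-\hat e)+(\hat h_1f_1-\hat h_0f_0)(p_0-\hat p_0),$$
and note that
$$\hat h_1f_1-\hat h_0f_0=\frac{\hat q\,\rho\,(\pi-\hat\pi)}{\hat\rho\,\hat\pi(1-\hat\pi)}.$$
The same decomposition applies to $Q_2$, with $|\hat\omega_1c_1-\hat\omega_0c_0|\lesssim|\gamma-\hat\gamma|$.

Now fix $\hat v$ in a level set. The condition $S_i=\hat S_i$ consists of two linear equations in $v$. For $i=4$, this uses the fact that $e$ is a ratio of linear forms once $f_1/f_0$ is fixed. On the solution set $Q_1=0$, so $D=L^D_{\hat v}$ is linear there. The condition $T_j=\hat T_j$ then adds two linear equations in the same way. It gives $Q_2=0$, and hence $N=L^N_{\hat v}$. ∎

**Lemma 2 (Cubic Remainder).** *For $v,\hat v\in\Omega_\delta$,*
$$|Q_1|+|Q_2|\lesssim|\hat v-v|\,|\hat\theta^*-\theta^*|+|\hat p-p|^3.$$

*Proof.* The bound on $Q_2$ is (S2) with $j=1$. Write $\Delta g=g-\hat g$ for any quantity $g$. On $\Omega_\delta$ the quantities $s_a,e,\omega_a,\xi$ are bounded above and bounded away from zero.

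Since $h_a=\omega_as_a/e$,
$$Q_1=q\sum_a\Big(\frac{\hat h_a}{h_a}-1\Big)\Delta s_a=q\sum_a\Big(\frac{\hat s_a\,e}{s_a\,\hat e}-1\Big)\Delta s_a+O(|\Delta\omega||\Delta p|).$$
Use $\hat s_a/s_a=1-\Delta s_a/s_a$ and $\Delta s_1+\Delta s_0=\Delta e$. The main term becomes
$$\frac D{\hat e}\Big\{\frac{(\Delta e)^2}e-\frac{(\Delta s_1)^2}{s_1}-\frac{(\Delta s_0)^2}{s_0}\Big\}.$$
Put $\sigma_a=\sqrt{s_a}$ and $\sigma_e=\sqrt e$. For $g\in\{e,s_1,s_0\}$ we have $(\Delta g)^2/g=4(\Delta\sqrt g)^2+O(|\Delta g|^3)$. The expression in braces therefore equals
$$4\{(\Delta\sigma_e)^2-(\Delta\sigma_1)^2-(\Delta\sigma_0)^2\}+O(|\Delta p|^3).\tag{S3}$$

The square roots lie on the hyperboloid $\sigma_1^2-\sigma_e^2=1-\sigma_0^2$, and $\xi$ labels a family of straight lines on it:
$$\sigma_1+\sigma_e=\xi(1+\sigma_0),\qquad \sigma_1-\sigma_e=(1-\sigma_0)/\xi.$$
Taking differences gives
$$\Delta\sigma_1+\Delta\sigma_e=\xi\,\Delta\sigma_0+O(|\Delta\xi|),\qquad \Delta\sigma_1-\Delta\sigma_e=-\Delta\sigma_0/\xi+O(|\Delta\xi|).$$
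Multiply these equations and use $|\Delta\sigma_0|+|\Delta\xi|\lesssim|\Delta p|$. This shows that the first term of (S3) is $O(|\Delta\xi||\Delta p|)$, as required. ∎

**Lemma 3 (Eighteen Planes).** *On $\Omega$, the $\theta_{ij}$ are equivalent to the features in Table 1. Near $v^\circ$, their level sets through $v^\circ$ are eighteen distinct two-dimensional planes.*

*Proof.* Use the smooth coordinates $(h_1,h_0,p_1,p_0,\mu_1,\mu_0)$. The pair $(h_1,h_0)$ is equivalent to $(\pi,\rho)$, and
$$\frac\pi{1-\pi}=\frac{h_0}{h_1},\qquad \omega_1=h_1\Big(1-\frac{p_0}{p_1}\Big),\qquad \omega_0=h_0\Big(1-\frac{1-p_1}{1-p_0}\Big),\qquad \frac\gamma{1-\gamma}=\frac{h_0s_1}{h_1s_0}.$$

First, $T_1$ together with any $S_i$ determines $(p_1,p_0)$, and hence also $(h_1,h_0)$.

* With $S_1$ we know $s_1/e$ and $s_0/e$, whose sum is $1+1/e$.
* With $S_2$ we know $p_0>0$ and $p_0/p_1$.
* With $S_3$ we know $p_1<1$ and $(1-p_1)/(1-p_0)$.
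* With $S_4$ we know $s_1/s_0$ and $s_1+s_0$.
* With $S_5$ there is nothing to prove.

The displayed formulas also show that $\theta_{22}$ is equivalent to $\theta_{52}$, $\theta_{33}$ to $\theta_{53}$, and $\theta_{44}$ to $\theta_{54}$. Direct substitution gives the other entries of the table.

Each level set is a product of a set in the coordinates $(h_1,h_0,p_1,p_0)$ and a set in $(\mu_1,\mu_0)$. For $T_1$ the factors have dimensions zero and two, and for $T_5$ they have dimensions two and zero. For $T_2,T_3,T_4$, solving the displayed formulas shows that the factors are a curve and a line. By Lemma 1, each level set is therefore locally a two-dimensional plane.

The second factor distinguishes the rows of Table 1. Within a row, the entries are distinguished by which coordinates vary in the first factor. In the order of the table, these are:

* $T_2$: $\{p_1,p_0\}$, $\{h_0\}$, $\{h_1,p_0\}$, all four.
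* $T_3$: $\{p_1,p_0\}$, $\{h_1\}$, $\{h_0,p_1\}$, all four.
* $T_4$: $\{p_1,p_0\}$, $\{h_0,p_1\}$, $\{h_1,p_0\}$, $\{h_1,h_0\}$.
* $T_5$: $\{p_1,p_0\}$, $\{h_0,p_1\}$, $\{h_1,p_0\}$, all four, $\{h_1,h_0\}$. ∎

**Lemma 4 (No Other Affine Sets).** *Let $v_1,\dots,v_m\in\Omega$. Suppose $J(\nu_\lambda)=0$ for all $\lambda$ in a nonempty relatively open subset of the probability simplex. Then some $\theta_{ij}$ is constant on $\{v_1,\dots,v_m\}$.*

*Proof.* Regard the seven coordinates of $\sum_l\lambda_lv_l$ as linear forms in $\lambda\in\mathbb R^m$. Put $\ell_F(\lambda)=\sum_l\lambda_lF(v_l)$. The hypothesis gives
$$\frac{\ell_D}q=\frac{c_1}{f_1}-\frac{f_0-c_0}{f_0},\qquad \frac{\ell_N}{\ell_D}=\frac{y_1}{c_1}-\frac{y_0}{c_0}.$$
By homogeneity these hold on an open subset of $\mathbb R^m$, so they are identities of rational functions. All six denominators have strictly positive coefficients.

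Each identity has the form $\alpha/\beta=\alpha_1/\beta_1-\alpha_0/\beta_0$, with linear numerators and denominators. Suppose one denominator is proportional to neither of the others. After clearing denominators, unique factorization shows that it divides its own numerator. The corresponding fraction is then constant.

There are five ways to partition the denominators into proportionality classes.

| Proportional denominators | Constant quantities |
|---|---|
| all three | $\beta/\beta_1$ and $\beta/\beta_0$ |
| $\beta,\beta_1$ only | $\beta/\beta_1$ and $\alpha_0/\beta_0$ |
| $\beta,\beta_0$ only | $\beta/\beta_0$ and $\alpha_1/\beta_1$ |
| $\beta_1,\beta_0$ only | $\beta_1/\beta_0$ and $\alpha/\beta$ |
| none | $\alpha_1/\beta_1$ and $\alpha_0/\beta_0$ |

Evaluate these quantities at the unit vectors of $\mathbb R^m$. For the first identity, row $i$ says that $S_i$ is constant on the $v_l$. For the second, row $j$ says that $T_j$ is. ∎

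## S.3 From Mixing Gaps to Risk

**Lemma 5 (Stratified Estimation).** *There is an estimator such that, under Assumption 1,*
$$E|\hat\psi-\psi|\lesssim n^{-1/2}+J(\nu^0)+J(\nu^1),$$
*where $\nu^b$ is the law of $v(b,W)$.*

*Proof.* Let $\bar v_b\in\Pi_\delta$ be the mean of $\nu^b$. Let $\hat v_b$ be the Euclidean projection of $2\mathbb P_n\{1(B=b)V\}$ onto $\Pi_\delta$. Then $E|\hat v_b-\bar v_b|\lesssim n^{-1/2}$. Put $\hat F=\{F(\hat v_0)+F(\hat v_1)\}/2$. Since $F$ is Lipschitz,
$$E|\hat F-EF|\lesssim n^{-1/2}+|J_F(\nu^0)|+|J_F(\nu^1)|,$$
where $EF$ abbreviates $EF(v(X))$. Set $\hat\psi=\hat N/\max(\hat D,\delta)$. Because $|\psi|\le1$ and $ED\ge\delta$,
$$|\hat\psi-\psi|\le\delta^{-1}\big(|\hat N-EN|+|\hat D-ED|\big).\tag{S4}$$
This proves the lemma. ∎

**Lemma 6 (Indistinguishable Mixtures).** *Suppose $\kappa_1,\dots,\kappa_m$ have the same value of $\theta$. Suppose their moment vectors $v_i$ lie in $\Omega_\delta$ and are within distance $r$ of each other. Let $\nu_\lambda$ have mean $\bar v\in\Omega_\delta$. For $v_*\in\Omega_\delta$, put*
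$$\psi'=\frac{\int N\,d\nu_\lambda+N(v_*)}{\int D\,d\nu_\lambda+D(v_*)},\qquad \bar\psi=\frac{N(\bar v)+N(v_*)}{D(\bar v)+D(v_*)}.$$
*Then $\mathcal R_n(\theta,\delta,r)\ge|\psi'-\bar\psi|/2$ for every $n$. Consequently, $\mathcal R_n(\theta,\delta,r)\ge J(\nu_\lambda)/128$.*

*Proof.* We use the device of Robins and Ritov (1997). In group $B=1$, always take the conditional law $\kappa^{v_*}$. Under $\bar P$, group $B=0$ has conditional law $\sum_i\lambda_i\kappa_i$ at every $w$. Thus $\psi(\bar P)=\bar\psi$.

Next divide $[0,1]$ into $M$ equal intervals, and draw independent labels $I_1,\dots,I_M$ from $\lambda$. Under $P_I$, group $B=0$ has conditional law $\kappa_{I_l}$ on interval $l$. Both $\bar P$ and every $P_I$ satisfy Assumptions 1–3.

Condition on covariates for which no two observations share an interval. After averaging over $I$, the responses then have the same conditional law as under $\bar P$. The total variation distance between $E_IP_I^n$ and $\bar P^n$ is therefore at most $n^2/(2M)$. We may assume that estimators take values in $[-1,1]$, so the triangle inequality gives
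$$2\mathcal R_n\ge|\psi'-\bar\psi|-n^2/M-E_I|\psi(P_I)-\psi'|.$$
Let $M\to\infty$. The last term vanishes by the law of large numbers and bounded convergence, which proves the first claim.

For the second, write $N_*=N(v_*)$ and $D_*=D(v_*)$. Then
$$\psi'-\bar\psi=\frac{J_N\,\{D(\bar v)+D_*\}-J_D\,\{N(\bar v)+N_*\}}{\{\int D\,d\nu_\lambda+D_*\}\{D(\bar v)+D_*\}}.$$
Take three points $v_*$ that agree with $v^\circ$ in $q,\pi,p_0,\mu_0$ and have $(e,\tau)=(\frac12,0)$, $(\frac12,\frac12)$ and $(\frac14,0)$. They lie in $\Omega_\delta$ and give $(N_*,D_*)=(0,\frac14)$, $(\frac18,\frac14)$ and $(0,\frac18)$.

The first numerator differs from the second by $|J_D|/8$ and from the third by $|J_N|/8$. One of the three therefore has absolute value at least $J/32$. Each denominator is at most 2, so $|\psi'-\bar\psi|\ge J/64$ for that choice. ∎

**Proof of Theorem 2.** Under statement 3, each $\nu^b$ is supported on a level set of some $\theta_{ij}$. Lemma 1 gives $J(\nu^b)=0$, and Lemma 5 gives statement 2. Statement 2 implies statement 1.

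Suppose statement 3 fails on some level set. Choose finitely many laws in that set on which no $\theta_{ij}$ is constant. The weights $\lambda$ for which the mean of $\nu_\lambda$ lies in $\Omega$ form a relatively open subset of the simplex containing its vertices. By Lemma 4, one such $\lambda$ has $J(\nu_\lambda)>0$. Choose $\delta$ so small that $\Omega_\delta$ contains the moment vectors and their mean. Lemma 6 gives $\inf_n\mathcal R_n(\theta,\delta,\infty)>0$.

The last assertion follows from Lemma 3, since distinct planes of the same dimension cannot contain one another. ∎

## S.4 Proof of Theorem 1

We first show that $N$ and $D$ cannot both be nearly affine on a large subspace. We then show that every continuous feature has a large level set. Write $\partial^lF(v)[u]$ for the $l$th derivative of $t\mapsto F(v+tu)$ at zero. Directions $u$ lie in the six-dimensional space parallel to $\Pi_\delta$.

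**Lemma 7 (Curvature).** *Let $U$ be a linear space of directions.*

1. *If $\partial^2F(v^\circ)$ vanishes on $U$ for both $F=N$ and $F=D$, then $\dim U\le3$.*
2. *If $\partial^3F(v^\circ)$ also vanishes on $U$ for both, then $\dim U\le2$.*

*Proof.* Apply (S1) with $\hat v=v^\circ$ and $v=v^\circ+tu$. Put $\eta_a=\log h_a$ and $\zeta_a=\log\omega_a$, and let dots denote derivatives at $t=0$. Then $Q_1=-qt^2H_1+O(t^3)$ and $Q_2=-Dt^2H_2+O(t^3)$, where
$$H_1=\dot\eta_1\dot s_1+\dot\eta_0\dot s_0,\qquad H_2=\dot\zeta_1\dot\mu_1-\dot\zeta_0\dot\mu_0,\qquad \dot\zeta_a=\dot\eta_a+\frac{\dot e}e-\frac{\dot s_a}{s_a}.\tag{S5}$$

In part 1, both $H_1$ and $H_2$ vanish on $U$. Let $U'$ be the projection of $U$ onto the coordinates $(\dot\eta_1,\dot\eta_0,\dot s_1,\dot s_0)$. The form $H_1$ is nondegenerate in these four coordinates, so $\dim U'\le2$.

Suppose $\dim U\ge4$. Then $\dim U'=2$ and $U=U'\times\mathbb R^2$, with $\dot\mu_1$ and $\dot\mu_0$ free. The equation $H_2=0$ forces $\dot\zeta_1=\dot\zeta_0=0$ on $U'$. These two equations define a two-dimensional space, which must equal $U'$. On it $\dot s_1$ and $\dot s_0$ are free, and
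$$H_1=\frac{\dot s_1^2}{s_1}+\frac{\dot s_0^2}{s_0}-\frac{(\dot s_1+\dot s_0)^2}e.$$
At $(\dot s_1,\dot s_0)=(1,0)$ this equals $1/p_1-1/e\ne0$, a contradiction.

For part 2, fix $u\in U$. Both $\hat h_af_a-q$ and $f_a(p_a-\hat p_a)$ are constant multiples of $t$. Hence $f_1f_0Q_1$ is a polynomial in $t$ of degree at most three. It is $O(t^4)$ by hypothesis, so it is zero, and $D$ is affine along the line. The same argument now applies to $c_1c_0Q_2$ and shows that $N$ is affine along the line.

Apply Lemma 4 to $v^\circ$ and a nearby point of the line. By Lemma 3, $u$ lies in one of eighteen two-dimensional subspaces. A real vector space of dimension three or more cannot be covered by these. ∎

We use the Gaussian waist inequality of Gromov (2003), in the form of Klartag (2017, Theorem 1.1). Let $\Gamma_d$ be standard Gaussian measure on $\mathbb R^d$ and $\mathbb B^d$ the closed unit ball. If $1\le k\le d$, then every continuous map $\mathbb R^d\to\mathbb R^k$ has a level set $L$ such that
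$$\Gamma_d(L+\varepsilon\mathbb B^d)\ge\Gamma_k(\varepsilon\mathbb B^k)\quad\text{for all }\varepsilon>0.$$

**Lemma 8 (A Large Simplex in a Level Set).** *Let $1\le k<d$ and $m=d-k$. There is $\varepsilon>0$, depending only on $d$ and $k$, with the following property. Every continuous $\phi:[0,1]^d\to\mathbb R^k$ is constant on some points $z_0,\dots,z_m$ such that the matrix $\mathsf M$ with columns $z_i-z_0$, $i\ge1$, has $\det(\mathsf M^\top\mathsf M)\ge\varepsilon^{2m}$.*

*Proof.* Let $\Phi$ apply the standard normal distribution function to each coordinate. It is 1-Lipschitz and carries $\Gamma_d$ to Lebesgue measure on the cube. Apply the waist inequality to $\phi\circ\Phi$, and put $L'=\Phi(L)$. Then $\phi$ is constant on $L'$. For $\varepsilon\le1$, the $\varepsilon$-neighborhood of $L'$ in the cube has volume at least $K_1\varepsilon^k$.

If $L'$ lay within distance $\varepsilon$ of an affine subspace of dimension at most $m-1$, that volume would be at most $K_2\varepsilon^{k+1}$. Here $K_1,K_2>0$ depend only on $d$ and $k$. Fixing $\varepsilon<\min(1,K_1/K_2)$ excludes this.

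We can therefore choose $z_0,\dots,z_m\in L'$ successively, each at distance at least $\varepsilon$ from the affine hull of its predecessors. The Gram determinant is the product of these squared distances. ∎

**Proof of Theorem 1.**

*The sampling term.* Take two laws under which $\kappa_x$ does not depend on $x$. The first uses $\kappa^{v^\circ}$, and the second increases $\mu_1$ by $n^{-1/2}/4$. Both satisfy Assumptions 1–3 for every $\theta$ and $r$. Their effects differ by $n^{-1/2}/4$, and the Kullback–Leibler divergence of the second $n$-fold product from the first is at most $1/4$. Le Cam's two-point inequality gives $\mathcal R_n\gtrsim n^{-1/2}$.

*Lower bounds on the bias term.* By adding constant coordinates, it suffices to treat $k=2$ and $k=3$. Put $m=6-k$. Identify the space of directions isometrically with $\mathbb R^6$. Let $t=t_0r$, where $t_0\le1/3$ is an absolute constant so small that $v^\circ+t[0,1]^6\subset\Omega_{1/20}$.

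Apply Lemma 8 to $z\mapsto\theta(\kappa^{v^\circ+tz})$, and put $v_i=v^\circ+tz_i$. The laws $\kappa^{v_i}$ satisfy the hypotheses of Lemma 6 for every choice of weights.

Parametrize the weights by $\lambda=(\lambda_1,\dots,\lambda_m)$, with the remaining mass on $v_0$. The mean of $\nu_\lambda$ is $v_0+t\mathsf M\lambda$, and $\int F\,d\nu_\lambda$ is affine in $\lambda$. Taylor's theorem gives, uniformly on the simplex,
$$-J_F(\nu_\lambda)=(\text{an affine function of }\lambda)+\sum_{l=2}^k\frac{t^l}{l!}\,\partial^lF(v_0)[\mathsf M\lambda]+O(t^{k+1}).$$
All norms on the space of polynomials of degree at most $k$ are equivalent, and $t^l\ge t^k$. Hence, for absolute constants $K_3,K_4>0$,
$$\sup_\lambda J(\nu_\lambda)\ge K_3\,t^k\,\Xi(v_0,\mathsf M)-K_4\,t^{k+1},$$
where
$$\Xi(v,\mathsf M)=\sum_{F\in\{N,D\}}\ \sum_{l=2}^k\ \sup_{|u|=1}\big|\partial^lF(v)[\mathsf Mu]\big|.$$

The matrices allowed by Lemma 8 lie in a fixed compact set of matrices of rank $m$. On this set $\Xi(v^\circ,\cdot)$ is continuous. It is also positive, by part 1 of Lemma 7 when $k=2$ and by part 2 when $k=3$. It therefore has a positive minimum.

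Finally, $\Xi(v_0,\mathsf M)=\Xi(v^\circ,\mathsf M)+O(t)$. For a sufficiently small absolute constant $t_0$ we obtain $\sup_\lambda J(\nu_\lambda)\gtrsim r^k$. Lemma 6 gives $\mathcal R_n\gtrsim r^k$, with a constant that does not depend on $\theta$.

*Upper bounds.* By Lemma 5, it suffices to bound $J(\nu)$ for $\nu=\nu^b$. Taylor's theorem gives $J(\nu)\lesssim r^2$ for every feature. For $k\ge4$, take any $\theta_{ij}$, padded with constants; then $J(\nu)=0$.

For $k=3$, take $\theta^*$. Let $v$ and $v'$ be independent draws from $\nu$, with mean $\bar v$. Taylor's theorem gives
$$\begin{aligned}J_F(\nu)&=\tfrac12E\,\partial^2F(\bar v)[v-\bar v]+O(r^3)\\&=\tfrac14E\,\partial^2F(\bar v)[v-v']+O(r^3)\\&=\tfrac12E\{F(v)-L^F_{v'}(v)\}+O(r^3).\end{aligned}$$
Since $\theta^*(v)=\theta^*(v')$, the last expectation is $O(r^3)$ by (S1) and Lemma 2. ∎

## S.5 Proofs of the Estimation Results

**Proof of Theorem 3.** Put $\hat g=L^N_{\hat v(X)}(V)-\psi L^D_{\hat v(X)}(V)$, and define $g$ in the same way with the true $v$. Then $g/ED$ is the EIF in Theorem 4 of Clark et al. (2024), and
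$$\hat\psi_{\rm EIF}-\psi=\mathbb P_n\hat g\,\big/\,\mathbb P_nL^D_{\hat v(X)}(V).$$

Condition on the training sample. By (S1), the numerator has mean $\int\{(\hat\tau-\psi)Q_1+Q_2\}\,dP_X$, and the denominator has mean $ED+\int Q_1\,dP_X$. Both integrals are $O(\mathcal B_n)$ by (S2) and Lemma 2. All summands are bounded and $ED\ge\delta$, so Chebyshev's inequality gives the first claim.

For the second, note that $Pg=0$ and $|\hat g-g|\lesssim|\hat v(X)-v(X)|$. Chebyshev's inequality gives $(\mathbb P_n-P)(\hat g-g)=o_p(n^{-1/2})$. Hence $\mathbb P_n\hat g=\mathbb P_ng+o_p(n^{-1/2})$, while the denominator converges in probability to $ED$. ∎

**Proof of Theorem 4.** We use the max–min combination of pairwise affine estimators, following the idea of Juditsky and Nemirovski (2020). For $\iota=(i,j,\beta)$, let
$$\mathcal C_\iota(x)=\{v\in\Pi_\delta:\theta_{ij}(v)=G_{ij}(x,\beta)\}.$$
By Lemma 1 this set is compact and convex, and $F$ is affine on it.

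We claim that for any two such sets $\mathcal C,\mathcal C'$, there is an affine function $\ell$ with
$$\ell\ge F\ \text{on }\mathcal C,\qquad \ell\le F\ \text{on }\mathcal C',\tag{S6}$$
whose coefficients are bounded in terms of $\delta$. If either set is empty, one of the constants $\pm1$ works. Otherwise, let $\Lambda$ be a Lipschitz constant of $F$ on $\Pi_\delta$. Then
$$\min_{(v,v')\in\mathcal C\times\mathcal C'}\ \max_{|u|\le\Lambda}\ \{u\cdot(v-v')-F(v)+F(v')\}\ge0.$$
The expression in braces is affine in $(v,v')$ and in $u$. By the minimax theorem, a single $u$ makes it nonnegative for all $(v,v')$. The function $\ell(v)=u\cdot v+\max_{z\in\mathcal C}\{F(z)-u\cdot z\}$ then satisfies (S6).

Let $\ell_{\iota\iota'}(x,\cdot)$ be the solution of (S6) for $\mathcal C_\iota(x)$ and $\mathcal C_{\iota'}(x)$ whose coefficient vector has least norm. It is unique because the solutions form a closed convex set. Define
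$$\hat F=\sup_\iota\inf_{\iota'}\mathbb P_n\ell_{\iota\iota'}(X,V).$$
Let $\iota^*$ index a correct model and its true parameter. Then $E(V\mid X)\in\mathcal C_{\iota^*}(X)$, so (S6) gives $P\ell_{\iota\iota^*}\le EF\le P\ell_{\iota^*\iota'}$ for all $\iota$ and $\iota'$. Therefore
$$|\hat F-EF|\le\sup_{\iota,\iota'}|(\mathbb P_n-P)\ell_{\iota\iota'}|.\tag{S7}$$

The functions $\ell_{\iota\iota'}$ form a family that is first-order definable in the real field with exponentiation. This structure is o-minimal (Wilkie, 1996). Every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992). Our functions thus form a uniformly bounded VC-subgraph class. Definability also makes these functions and $\hat F$ Borel measurable.

The right side of (S7) consequently has expectation $O(n^{-1/2})$, uniformly in $P$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply the bounded differences inequality for $F=N$ and $F=D$. Set $\hat\psi=\hat N/\max(\hat D,\delta)$ and use (S4). ∎

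## S.6 Proof of Theorem 5

Both designs impose linear restrictions on $v$, so mixtures respect them. Redefine $v^\circ$ to have $\pi=\pi_0$ and, in the one-sided design, $p_0=0$, keeping $e=1/2$. The condition on $\delta$ puts $v^\circ$ in the relative interior of $\Omega_\delta$ and keeps the three points $v_*$ of Lemma 6 in $\Omega_\delta$. The proofs of Lemmas 1, 4, 5 and 6 then apply unchanged, as does the proof of the equivalence in Theorem 2. It remains to simplify the lists and bound the curvature.

*The two-sided list.* With $\pi$ fixed, each of $S_1,S_2,S_3$ determines $\rho$, which is equivalent to $S_1$. Each of $S_4,S_5$ determines $e$, which is equivalent to $S_4$. Only $\theta_{1j}$ and $\theta_{4j}$ are therefore needed. By Lemma 3 they give nine distinct planes, because they coincide only for $j=1$.

*The one-sided list.* Here $e=p_1$, $\omega_1=h_1$ and $\omega_0=h_0p_1$, and $\gamma$ is equivalent to $p_1$. Every $S_i$ determines $\rho$ or $p_1$. In combination with this:

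* $T_1$ or $T_3$ determines $(\rho,p_1)$.
* $T_2$ determines $(\rho,\mu_0)$.
* $T_4$ determines $(p_1,\tau)$.
* $T_5$ determines $(\rho,\mu_0)$ or $(p_1,\tau)$.

Conversely, the three pairs $(\rho,p_1)$, $(\rho,\mu_0)$ and $(p_1,\tau)$ determine $\theta_{11}$, $\theta_{12}$ and $\theta_{44}$, respectively. None determines another, since $\rho,p_1,\mu_1,\mu_0$ vary independently.

*Curvature.* In both designs $\dot\eta_1=\dot\eta_0=:\dot\eta$, so (S5) gives $H_1=\dot\eta\,\dot e$. A subspace on which $H_1$ vanishes lies in $\{\dot\eta=0\}$ or in $\{\dot e=0\}$.

In the two-sided design these two spaces have dimension four. If $\dot\zeta_1=\dot\zeta_0=0$, then $\dot s_a=zs_a$ for some scalar $z$, so $\dot e=z(1+e)$ and $\dot\eta=-z/e$. On either space this forces $z=0$. Thus $(\dot\zeta_1,\dot\zeta_0,\dot\mu_1,\dot\mu_0)$ are coordinates there, and $H_2$ is nondegenerate.

In the one-sided design the two spaces have dimension three. On them $H_2$ equals $-\dot p_1\dot\mu_0/p_1$ and $\dot\eta(\dot\mu_1-\dot\mu_0)$, respectively, and neither is identically zero.

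In both designs, then, a subspace on which $H_1$ and $H_2$ both vanish has dimension at most two.

*Rates.* Lemma 8 gives a three-dimensional simplex, with $(d,k)=(5,2)$ in the two-sided design and $(d,k)=(4,1)$ in the one-sided design. The lower-bound argument for Theorem 1, with the Taylor expansion stopped at order two, gives $\mathcal R_n\gtrsim n^{-1/2}+r^2$. Lemma 5 gives the matching upper bound. It also gives the rate $n^{-1/2}$ for the listed features, which the two-point bound shows to be optimal. ∎
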